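\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{swf}{Function}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathcal E}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\par\medskip\noindent\textit{Step #1.}\ }

\title{Belief-Averaging and Relative Utilitarianism\\ Without the Pareto Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear aggregation of utilities and of beliefs is usually derived from a Pareto condition. We derive both without one. Agents and society maximize subjective expected utility, all non-atomic beliefs are admitted, the set of outcomes is finite with at least four elements, and a society is given by the real-valued population shares of finitely many types. Averaging the beliefs and the normalized utility functions is the only continuous social welfare function that returns the preferences of a homogeneous society, is independent of redundant acts, and meets two conditions on mergers: a completely indifferent society does not change the utility function of another, and two societies with the same belief keep that belief. The result needs both kinds of heterogeneity. With identical utility functions, a non-linear pool satisfies the axioms. With identical beliefs, the neutral solutions form a family of power rules, of which only relative utilitarianism is Paretian.
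\end{abstract}

\citet{Har55} obtained utilitarianism from two premises: everyone, including society, maximizes expected utility, and society respects unanimous comparisons. \citet{GSS04} carried the argument over to subjective uncertainty. If society respects unanimous comparisons of those acts whose outcome distributions are undisputed, then its utility function and its belief are both linear in those of the agents.

The multi-profile literature builds on these theorems. \citet{DM99} characterize \emph{relative utilitarianism}, which adds up the utility functions after rescaling each to the unit interval. \citet{Bra21} characterizes its counterpart under uncertainty, \emph{belief-averaging and relative utilitarianism} (BARU). The two results divide the work in the same way. A monotonicity axiom of the Pareto type yields linearity. The other axioms, chiefly independence of redundant alternatives or acts, determine the weights.

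Under uncertainty, however, the Pareto principle is itself in dispute. Its full version is essentially incompatible with a Bayesian society \citep{Mon95}. Its restricted version can force society to follow a unanimity that would disappear if the agents shared their information \citep{MP20}, and Brandl notes that this objection reaches his monotonicity axiom too. One would therefore like to know whether linear aggregation has a foundation that does not appeal to unanimous comparisons of acts.

This paper gives such a foundation for finite sets of at least four outcomes and societies described by population shares. We keep Brandl's \emph{independence of redundant acts} and assume \emph{continuity} and \emph{faithfulness}, which says that a society of identical agents has their preferences. We add two conditions on merging societies. \emph{Cancellation} says that a society that is indifferent between all acts does not change the utility function of a society it joins. \emph{Belief consistency} says that two societies that arrive at the same belief still hold it after merging.

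The main result is that BARU is the only social welfare function with these five properties. Thus the linearity in the theorems of Harsanyi and of Gilboa, Samet, and Schmeidler, and the restricted Pareto condition itself, become conclusions. The result cannot be assembled from one theorem about utilities and another about beliefs, since it fails when either is the same for all agents (Table~\ref{tab:place}).

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{lXX}
\toprule
Domain & With a Pareto-type axiom & With the present axioms\\
\midrule
Identical beliefs & relative utilitarianism \citep{DM99} & power rules, given neutrality (Theorem~\ref{thm:risk})\\
Identical utilities & linear pooling \citep{Mon95} & non-linear pooling remains possible (Remark~\ref{rem:root})\\
Unrestricted & BARU \citep{Bra21} & BARU (Theorem~\ref{thm:main})\\
\bottomrule
\end{tabularx}
\caption{The role of the Pareto principle on three domains.}
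\label{tab:place}
\end{table}

\paragraph{Discussion of the axioms}
The two merger conditions apply only in extreme cases. Cancellation is silent unless one society has no strict preference at all. Belief consistency is silent unless two societies agree on the probability of every event. Neither favors linearity. Geometric pooling is belief consistent wherever it is defined, and the rule in Example~\ref{ex:root} satisfies cancellation.

Independence of redundant acts concerns a set of acts that contains, for every act, one that all agents find equally good. Society's ranking of such a set may depend only on how the agents rank it. The observation behind this paper is that disagreement of one kind creates redundancy of the other kind.

\begin{example}\label{ex:root}
Let society add the square roots of the agents' utilities, rescale the sum to the unit interval, and square the result. Two groups of equal size have utilities $(1,1,0,s)$ and $(1,0,\frac14,s)$ for the outcomes $a,b,c,z$. If $s=1$, society's utilities for $a,b,c$ are $(1,\frac19,0)$. If $s=0$, they are $(1,\frac15,0)$ up to an affine transformation.

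When the groups share a belief, independence of redundant acts permits this change, because for $s=0$ no lottery over $a,b,c$ is as bad as $z$ for both groups. Now suppose the first group is sure of an event $E$ and the second is sure of its complement. The act that gives $c$ on $E$ and $b$ elsewhere is worth $0$ to both. Acts involving $z$ are then redundant for either value of $s$, and the rule violates the axiom.
\end{example}

Conversely, suppose an outcome settles two issues and each of two groups cares about only one of them. Every pair of expected utilities can then be reached by a lottery on whose odds the groups agree, so bets on disputed events are redundant. This restricts how society can pool their beliefs.

Both effects occur only at special profiles. The merger conditions carry them to all profiles, and they do so in three stages. Cancellation gives an additive representation of society's utility function. Heterogeneous beliefs force this representation to be relative utilitarianism. Heterogeneous utilities and belief consistency then force belief-averaging. Section~\ref{sec:results} states the results, Section~\ref{sec:indep} examines the role of each axiom, and Section~\ref{sec:lit} reviews earlier work. The main proofs are in the appendix.

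\section{Preferences and Social Welfare Functions}

Let $(\Omega,\E)$ be a measurable space of \textbf{states}. A \textbf{belief} is a non-atomic, countably additive probability measure on it. We assume that the set $\Pi$ of beliefs is non-empty. Finitely many beliefs are \textbf{singular} if they are concentrated on pairwise disjoint events. The set $O$ of \textbf{outcomes} is finite and $|O|\ge4$. An \textbf{act} is a measurable map $\Omega\to O$. For a sub-sigma-algebra $\E'\subset\E$ and $O'\subset O$, let $\A(\E',O')$ be the set of $\E'$-measurable acts with values in $O'$.

For a non-constant real function $v$ on a finite set, $N(v)$ is its positive affine transformation with minimum $0$ and maximum $1$. For constant $v$, let $N(v)=0$. The set $\U$ of \textbf{utility functions} consists of the functions on $O$ with minimum $0$ and maximum $1$. Every subjective expected utility preference other than complete indifference is represented by exactly one pair $(\pi,u)\in\mathcal R=\Pi\times\U$, with which we identify it. Beliefs carry the total variation metric and utility functions the uniform metric.

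A \textbf{profile} is a non-zero, finitely supported measure on $\mathcal R$, written
\[
\mu=\sum_{i=1}^n t_i[\pi_i,u_i].
\]
The $i$th term is a \textbf{group} of mass $t_i$ whose members have the preferences $(\pi_i,u_i)$. Groups may have the same preferences, and groups of mass $0$ are disregarded. Merging two societies adds their profiles.

A \textbf{social welfare function} (SWF) $\Phi$ assigns to each profile an element of $\mathcal R$ or complete indifference, with $\Phi(s\mu)=\Phi(\mu)$ for $s>0$. Only population shares matter, so anonymity is part of the definition. A profile is \textbf{tied} if $\Phi(\mu)$ is complete indifference, and we then set $\psi(\mu)=0$. Otherwise we write $\Phi(\mu)=(\phi(\mu),\psi(\mu))$. The \textbf{mean} of $\mu$ is $\bar\pi(\mu)=\sum_i t_i\pi_i/\sum_i t_i$. The SWF is BARU if
\[
\psi(\mu)=N\Big(\sum_i t_iu_i\Big)\ \text{ for all }\mu
\qquad\text{and}\qquad
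\phi(\mu)=\bar\pi(\mu)\ \text{ for all untied }\mu .
\]

\section{Axioms for Social Welfare Functions}

The first axiom is that of \citet{Bra21}. The set $\A'=\A(\E',O')$ is \textbf{co-redundant} for $\mu$ if every $\pi_i$ is non-atomic on $\E'$ and for every act $f$, there is $g\in\A'$ such that all groups are indifferent between $f$ and $g$.

\begin{description}
\item[Independence of redundant acts.] Let $\A'$ be co-redundant for $\mu=\sum_i t_i[\pi_i,u_i]$ and for $\mu'=\sum_i t_i[\pi_i',u_i']$. If each group has the same preferences over $\A'$ in both profiles, then so does society.
\item[Cancellation.] If $\nu$ is tied, then $\psi(\mu+\nu)=\psi(\mu)$.\footnote{\citet{You74} uses the same name for a different condition, which concerns tied majority comparisons.}
\item[Belief consistency.] If $\mu$, $\nu$, and $\mu+\nu$ are untied and $\phi(\mu)=\phi(\nu)$, then $\phi(\mu+\nu)=\phi(\mu)$.
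\item[Faithfulness.] $\Phi([\pi,u])=(\pi,u)$ for all $(\pi,u)\in\mathcal R$.
\item[Continuity.] If $\mu^k\to\mu$ and $\mu$ is untied, then $\mu^k$ is untied for large $k$ and $\Phi(\mu^k)\to\Phi(\mu)$.
\end{description}

Here $\mu^k\to\mu$ means that the profiles can be written with a fixed number of groups whose masses, beliefs, and utility functions converge. Some of the masses may converge to $0$. Faithfulness is a unanimity condition, but it applies only when all agents agree about every pair of acts.

\section{Characterization of Belief-Averaging and Relative Utilitarianism}\label{sec:results}

Cancellation would be vacuous if there were no ties. Ties must exist, however, because $\U$ is a sphere. In fact, continuity and faithfulness imply that every untied society can be brought to a tie by adding one group. Profiles that differ by tied profiles are interchangeable, and the resulting equivalence classes form a vector space. The Borsuk--Ulam theorem bounds its dimension. Let $d=|O|-1$.

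\begin{proposition}\label{prop:additive}
Let $\Phi$ satisfy faithfulness, continuity, and cancellation. Then there are a continuous function $h\colon\mathcal R\to\R^d-\{0\}$ and a function $G\colon\R^d\to\U\cup\{0\}$ such that for all profiles,
\[
\psi(\mu)=G\Big(\sum_i t_i\,h(\pi_i,u_i)\Big).
\]
Moreover, $G(0)=0$, $G$ is constant on open rays from the origin, and $G$ maps the unit sphere homeomorphically onto $\U$.
\end{proposition}

So each agent contributes a vector, and society's utility function is read off from the direction of the sum. Independence of redundant acts shows that the vector does not depend on the agent's belief. We may then study $h$ at profiles with singular beliefs, where every set of outcomes that contains a best and a worst outcome for each group makes the others redundant. This forces $h$ to be linear.

\begin{proposition}\label{prop:ru}
Let $\Phi$ satisfy faithfulness, continuity, cancellation, and independence of redundant acts. Then $\psi(\mu)=N(\sum_i t_iu_i)$ for all profiles.
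\end{proposition}

For beliefs, we start with profiles in which the groups' interests do not conflict. There, society's probability for an event can depend only on the groups' probabilities for that event, and belief consistency singles out the mean. We reach the other profiles by adding groups that leave society's belief unchanged and splitting the enlarged society into parts whose belief is already known.

\begin{theorem}\label{thm:main}
Let $O$ be finite with $|O|\ge4$. An SWF satisfies faithfulness, continuity, cancellation, belief consistency, and independence of redundant acts if and only if it is BARU.
\end{theorem}

The next result shows what is left when beliefs cannot differ. For $\gamma\in(0,1]$, the \textbf{power rule} is
\[
\psi_\gamma(\mu)=N\Big(\sum_i t_iu_i^\gamma\Big)^{1/\gamma}.
\]
The \textbf{mirror image} of an SWF reverses all individual preferences, applies the SWF, and reverses the result. Each of our axioms passes to the mirror image. An SWF is \textbf{neutral} if it commutes with permutations of $O$.

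\begin{theorem}\label{thm:risk}
Let $O$ be finite with $|O|\ge4$, and restrict the agents and society to one fixed belief. A neutral SWF on this domain satisfies faithfulness, continuity, cancellation, and independence of redundant acts if and only if it is $\psi_\gamma$ or the mirror image of $\psi_\gamma$ for some $\gamma\in(0,1]$.
\end{theorem}

For $\gamma=1$, both rules are relative utilitarianism. For $\gamma<1$, both violate Pareto indifference. Indeed, two equal groups with utilities $(1,0,0,\frac12)$ and $(0,1,0,\frac12)$, and utility $0$ for any further outcomes, are indifferent between the fourth outcome and an even lottery over the first two, while $\psi_\gamma$ strictly prefers the fourth.

\begin{remark}[Identical utility functions]\label{rem:root}
The \emph{root pool} has density proportional to $(\sum_i t_i\sqrt{p_i})^2$, where the $p_i$ are the densities of the $\pi_i$ with respect to any dominating measure \citep[cf.][]{Coo91}. It is continuous and belief consistent. Suppose all agents and society have one fixed utility function $u$. Then the root pool satisfies all five axioms.

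Only independence of redundant acts needs an argument. Let $\A(\E',O')$ be co-redundant, take densities with respect to $\bar\pi=\bar\pi(\mu)$, and let $E=\{p_i>s\}$. The act giving a best outcome on $E$ and a worst outcome elsewhere is matched by some $\E'$-measurable $g$. Hence $\int(p_i-s)(\one_E-u\circ g)\,d\bar\pi=0$. The integrand is non-negative, so $\one_E=u\circ g$ almost everywhere on $\{p_i\ne s\}$. Since $s$ is arbitrary, $p_i$ has an $\E'$-measurable version. The pooled belief on $\E'$ is therefore determined by the groups' beliefs on $\E'$.
\end{remark}

\begin{remark}[Tied societies cannot be ignored entirely]
Cancellation lets a tied society affect the belief of the society it joins. This is unavoidable: no faithful and continuous SWF has $\Phi(\mu+\nu)=\Phi(\mu)$ for all $\mu$ and all tied $\nu$. To see this, let $\mu=[\pi',u]$ and $\pi\neq\pi'$. Lemma~\ref{lem:ties} gives groups $\nu_1,\nu_2$ with belief $\pi$ such that $\mu+\nu_1$ and $\nu_1+\nu_2$ are tied. Then $\Phi(\mu)=\Phi(\mu+\nu_1+\nu_2)=\Phi(\nu_2)$, which contradicts faithfulness.
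\end{remark}

\section{Independence of the Axioms}\label{sec:indep}

Each of the following SWFs differs from BARU. When such a function satisfies four of the axioms and $|O|\ge4$, Theorem~\ref{thm:main} shows that it violates the fifth.

\begin{swf}[Imposed preferences]
A constant SWF satisfies all axioms except faithfulness.
\end{swf}

\begin{swf}[Root pool]
Combining the root pool with relative utilitarianism satisfies all axioms except independence of redundant acts.
\end{swf}

\begin{swf}[Distorted masses]
Scale $\mu$ to total mass $1$, fix $a\in O$, and let
\[
\eta(\mu)=\min_{z\in O}\sum_i t_i\Big(1-\max_{x\ne z}u_i(x)+\min_{x\ne z}u_i(x)\Big),
\qquad \tilde t_i=t_i\big(1+\eta(\mu)u_i(a)\big).
\]
Modify BARU by using $\tilde t_i$ in place of $t_i$, either for beliefs only or for utilities only. Both versions are faithful and continuous. They are also independent of redundant acts. If the co-redundant set has $O'\neq O$, then $\eta=0$ for both profiles, and if $O'=O$, the profiles have the same utility functions and hence the same $\tilde t_i$. The first version violates only belief consistency and the second only cancellation.
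\end{swf}

\begin{swf}[Three outcomes]
If $|O|=3$, combining belief-averaging with $\psi_{1/2}$ satisfies all five axioms. A co-redundant set with $O'\neq O$ has two outcomes, on which every $u_i$ takes only the values $0$ and $1$, so the rule ranks this set as BARU does. Thus the bound $|O|\ge4$ is sharp.
\end{swf}

We do not know whether continuity can be dropped.

\section{Related Literature}\label{sec:lit}

The closest result is that of \citet{Bra21}, from which we take BARU and independence of redundant acts. He assumes restricted monotonicity and that no agent can impose a belief, and his theorem excludes profiles in which all utility functions are equal or opposed. Theorem~\ref{thm:main} needs neither axiom and covers all profiles. In return, it uses a variable population with real-valued shares and finitely many outcomes, whereas he fixes the set of agents and allows infinitely many outcomes. Neither theorem formally contains the other.

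Other characterizations of relative utilitarian social preferences rely on an axiom of the Pareto type. \citet{Dhi98} applies the Pareto principle to subgroups, and cancellation is the special case in which one subgroup is completely indifferent. \citet{Spr19} and \citet{PS26} combine the Pareto principle with independence of outcomes that change nobody's best or worst utility level. Lemma~\ref{lem:outcomes} shows that independence of redundant acts contains a condition of this kind at profiles with singular beliefs. \citet{Die21} obtains geometric pooling from Bayesian updating but derives linear aggregation of utilities from a Pareto condition. We are not aware of an earlier derivation of BARU without such a condition, or of the classification in Theorem~\ref{thm:risk}. The question of what independence implies in the absence of the Pareto principle goes back to \citet{Wil72}.

Merger conditions originate with \citet{Smi73} and \citet{You74,You75}. \citet{Mye95} extends them to abstract ballots, and \citet{BBS16} use them with population shares. \citet{Piv14} and \citet{Mar19} characterize utilitarian choice rules with a variable population. The usual conditions apply as soon as two electorates share a winner or a pairwise comparison, and additivity comes from separating hyperplanes. Proposition~\ref{prop:additive} assumes only that complete ties cancel.

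Three steps of our proofs adapt known ideas. The existence of ties is the topological obstruction of \citet{Chi80}. Lemma~\ref{lem:affine} is a version of the arguments of \citet{AW80} and \citet{McC81} for linear pooling. Adding auxiliary agents and regrouping, as in Lemma~\ref{lem:extend}, is a technique of \citet{You74} and \citet{HS76}.

\section{Discussion}

\paragraph{Objections to belief-averaging}
A critic of linear pooling cannot escape it just by rejecting the restricted Pareto condition. If the critic accepts faithfulness, continuity, and the merger conditions, then independence of redundant acts has to go. Its decisive consequence is that, when two groups care about separate issues, society's probability for an event cannot depend on how the groups distribute probability inside that event. This is the information one would use to infer what each group knows.

\paragraph{Scope}
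The proof of Proposition~\ref{prop:ru} uses singular beliefs, so it does not cover domains in which all agents have the same null events. It also uses that $\U$ is a finite-dimensional sphere. Finally, we leave open whether belief consistency can be restricted to societies that agree on their utility function as well as their belief.

\appendix
\section*{APPENDIX: Proofs}

We use the following standard facts.
\begin{itemize}
\item (Lyapunov) Given finitely many beliefs, an event $E$, and $s\in[0,1]$, there is an event $F\subset E$ with $\pi(F)=s\pi(E)$ for each of these beliefs $\pi$.
\item Spheres are not contractible, and there is no continuous injection $S^k\to\R^k$ (Borsuk--Ulam).
\item A non-trivial subjective expected utility preference determines its non-atomic belief and its normalized utility function.
\item Bounded additive functions on a cube are linear. Continuous, positive, multiplicative functions on $(0,1]$ or $(0,\infty)$ are powers.
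\end{itemize}
The set $\U$ is the unit sphere of the norm $\max v-\min v$ on $\R^O$ modulo constants, so it is homeomorphic to $S^{d-1}$. We abbreviate $O-\{z\}$ by $O-z$ and write $\U_z$ for the functions on $O-z$ with minimum $0$ and maximum $1$.

Two distinct elements of $\U$ are \textbf{adjacent at $z$} if they differ only at $z$. Both then take the values $0$ and $1$ on $O-z$. Any two elements of $\U$ are joined by a chain of adjacent ones: lower all values but one best value to $0$, and pass from $\one_x$ to $\one_y$ through $\one_{\{x,y\}}$. The same holds in $\U_z$, since $|O-z|\ge3$.

\section{Implications of Cancellation}

\begin{lemma}\label{lem:ties}
Let $\Phi$ be faithful and continuous. For every untied $\mu$ and every $\pi\in\Pi$, there are $s>0$ and $u\in\U$ such that $\mu+s[\pi,u]$ is tied.
\end{lemma}

\begin{proof}
Otherwise, $(\lambda,u)\mapsto\psi((1-\lambda)\mu+\lambda[\pi,u])$ is a continuous map $[0,1]\times\U\to\U$ that is constant for $\lambda=0$ and the identity for $\lambda=1$. But $\U$ is not contractible.
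\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:additive}]
\step1 Let $M$ be the vector space of finitely supported signed measures on $\mathcal R$. By cancellation, the tied profiles together with $0$ form a convex cone $Z$. Let $V=M/(Z-Z)$ and let $h(\pi,u)\in V$ be the class of $[\pi,u]$. By Lemma~\ref{lem:ties}, $-h(\pi,u)$ is the class of a profile. Hence every class contains a profile.

If two profiles $\mu,\mu'$ are in the same class, then $\mu+\zeta=\mu'+\zeta'$ for some $\zeta,\zeta'\in Z$, and cancellation gives $\psi(\mu)=\psi(\mu')$. So $\psi$ induces a function $G$ on $V$, and the formula in the proposition holds. The function $G$ is constant on open rays, and $G(v)=0$ if and only if $v=0$.

Fix $\pi$ and let $v\neq0$. Applying Lemma~\ref{lem:ties} to a profile in the class $-v$ gives $v=sh(\pi,u)$ with $s>0$. Faithfulness implies $u=G(v)$. Thus
\begin{equation}\label{eq:ray}
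\text{every $v\ne0$ is a positive multiple of $h(\pi,G(v))$,}
\end{equation}
and $G$ is a bijection from the open rays of $V$ to $\U$.

\step2 Let $v_1,\dots,v_k\in V$ be linearly independent and choose profiles $\mu_j^{\pm}$ in the classes $\pm v_j$. For $v=\sum_jc_jv_j$, let
\[
\mu(v)=\sum_j\big(\max\{c_j,0\}\,\mu_j^++\max\{-c_j,0\}\,\mu_j^-\big).
\]
This measure is in the class $v$ and depends continuously on $v$. Hence $G$ is continuous on the span of the $v_j$ minus the origin, and it injects the unit sphere of this span into $\U$. Since $\U$ embeds in $\R^d$, the Borsuk--Ulam theorem gives $k\le d$. So $V$ is finite-dimensional. Its unit sphere is compact, so $G$ maps it homeomorphically onto $\U$. In particular, $\dim V=d$.

\step3 It remains to show that $h$ is continuous. Define $\mu(\cdot)$ from a basis of $V$. Let $(\pi^k,u^k)\to(\pi,u)$, $v^k=-h(\pi^k,u^k)$, and $\lambda^k=1/(1+\|v^k\|)$. The profiles $\lambda^k[\pi^k,u^k]+\mu(\lambda^kv^k)$ are tied. Every subsequence has a further subsequence along which $\lambda^k\to\lambda$ and $\lambda^kv^k\to v$, where $\lambda+\|v\|=1$. By continuity, the profile $\lambda[\pi,u]+\mu(v)$ is tied, so $\lambda h(\pi,u)+v=0$. It follows that $\lambda>0$ and that $-v^k\to h(\pi,u)$ along this subsequence.
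\end{proof}

\section{Implications of Independence of Redundant Acts}

Lemmas~\ref{lem:outcomes} and~\ref{lem:states} assume only independence of redundant acts.

\begin{lemma}\label{lem:outcomes}
Let $\mu=\sum_it_i[\pi_i,u_i]$, $\mu'=\sum_it_i[\pi_i,u_i']$, and $O'\subset O$. Suppose that for each $i$, the functions $u_i$ and $u_i'$ agree on $O'$ and take the values $0$ and $1$ there. Suppose also that either the $\pi_i$ are singular, or $u_1=\dots=u_n$ and $u_1'=\dots=u_n'$. Then $N(\psi(\mu)|_{O'})=N(\psi(\mu')|_{O'})$. If this function is not $0$, then $\phi(\mu)=\phi(\mu')$.
\end{lemma}

\begin{proof}
It suffices to show that $\A(\E,O')$ is co-redundant for $\mu$, and hence by symmetry for $\mu'$. Let $f$ be an act. In the first case, partition $\Omega$ into events $S_i$ with $\pi_i(S_i)=1$. Divide $S_i$ between a best and a worst outcome of group $i$ in $O'$ so as to match that group's expected utility for $f$. In the second case, use Lyapunov's theorem to divide each $f^{-1}(x)$ between a best and a worst outcome in $O'$, in the proportions $u_1(x)$ and $1-u_1(x)$ under every $\pi_i$.
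\end{proof}

Fix distinct outcomes $a,b,c,o$ and let $u^b=\one_{\{a,b\}}$ and $u^c=\one_{\{a,c\}}$. Every point of $[0,1]^2$ is the pair of expectations of $u^b$ and $u^c$ under some lottery. Call an event \textbf{settled} in a profile if the groups that give it positive probability either all have the same conditional belief on it, or are exactly two groups with utility functions $u^b$ and $u^c$. In both cases, for every act there is a single lottery that gives each of these groups its conditional expected utility for the act.

\begin{lemma}\label{lem:states}
Let $\mu=\sum_it_i[\pi_i,u_i]$ and $\mu'=\sum_it_i[\pi_i',u_i]$. Let $\mathcal P$ be a finite partition of $\Omega$ into events that are settled in both profiles, and suppose $\pi_i$ and $\pi_i'$ agree on $\mathcal P$ for all $i$. Then $\psi(\mu)=\psi(\mu')$. If the profiles are untied, then $\phi(\mu)$ and $\phi(\mu')$ agree on $\mathcal P$.
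\end{lemma}

\begin{proof}
Consider the beliefs $\pi_i$ and $\pi_i'$ together with those of $\phi(\mu),\phi(\mu')$ that are defined. Halve each cell of $\mathcal P$ under all these beliefs, halve the halves, and so on. Reading the successive halves as binary digits gives a measurable $\xi\colon\Omega\to[0,1]$ that is uniform and independent of $\mathcal P$ under each belief. Let $\E'$ be generated by $\mathcal P$ and $\xi$. All these beliefs are non-atomic on $\E'$, and $\pi_i=\pi_i'$ on $\E'$.

An $\E'$-measurable act can realize any lottery on each cell. Since the cells are settled, $\A(\E',O)$ is co-redundant for both profiles. Hence $\Phi(\mu)$ and $\Phi(\mu')$ agree on $\A(\E',O)$. Both claims follow from the uniqueness of representations on $(\Omega,\E')$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ru}]
Take $h$ and $G$ from Proposition~\ref{prop:additive}.

\step1 We show that $h(\pi,u)=h(\pi',u)$ for all $\pi,\pi'$. First assume that there are an event $E$ and a belief $\sigma$ with $\sigma(E)=1$ and $\pi(E)=\pi'(E)=0$. Choose $s$ and $u'$ such that $[\pi,u]+s[\sigma,u']$ is tied. By Lemma~\ref{lem:states} for the partition $\{E,\Omega-E\}$, the profile $[\pi',u]+s[\sigma,u']$ is tied as well. So $h(\pi,u)=-sh(\sigma,u')=h(\pi',u)$. In general, choose $E$ with $\pi(E)=\pi'(E)=\epsilon$, apply this conclusion to the conditional beliefs on $\Omega-E$, and let $\epsilon\to0$.

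From now on, we write $h(u)$. Since $G(h(u))=u$, the function $h$ is injective.

\step2 Fix $z\in O$. Let $C_z$ be the convex cone generated by the vectors $h(u)$ with $u|_{O-z}\in\U_z$, and let $r_z(v)=N(G(v)|_{O-z})$. A \emph{$z$-increment} is a vector $\delta=h(u')-h(u)$ with $u,u'$ adjacent at $z$. We claim that for every $z$-increment $\delta$ and every $v$ in the interior of $C_z$,
\begin{equation}\label{eq:local}
r_z(v+\epsilon\delta)=r_z(v)\quad\text{whenever $|\epsilon|$ is small enough.}
\end{equation}
For small $\epsilon>0$, we can write $v=\epsilon h(u)+\sum_it_ih(u_i)$ with $t_i\ge0$ and $u_i|_{O-z}\in\U_z$. Give these groups singular beliefs. Replacing $u$ by $u'$ in the first group and applying Lemma~\ref{lem:outcomes} with $O'=O-z$ proves \eqref{eq:local}. For $\epsilon<0$, exchange $u$ and $u'$.

For $w\in\U_z$, let $(w,s)$ be its extension to $O$ with value $s$ at $z$. By \eqref{eq:ray}, $C_z$ contains the open set $\{v: 0<G(v)(z)<1\}$. So $w\mapsto h(w,\frac12)$ maps $\U_z$ into the interior of $C_z$, and $r_z$ is a left inverse of this map. If $r_z$ had no zero in the interior of $C_z$, it would be continuous there, and the identity of the sphere $\U_z$ would factor through a convex set. Hence $r_z$ has such a zero.

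The zeros of $r_z$ form the two distinct closed rays through $h(\one_z)$ and $h(1-\one_z)$. At least one of these two vectors is therefore interior to $C_z$. (If $0$ is interior, then $C_z=\R^d$.) By \eqref{eq:local} at such a vector, every $z$-increment is parallel to it. We conclude that the $z$-increments span a line $\ell_z$ and that
\begin{equation}\label{eq:poles}
\text{$\ell_z$ contains $h(\one_z)$ or $h(1-\one_z)$, and it contains both if $C_z=\R^d$.}
\end{equation}

\step3 We show that $h$ is additively separable. For distinct $x,y,z$, the function $h$ is a continuous injection on the square $\{\one_x+s\one_y+s'\one_z: s,s'\in[0,1]\}\subset\U$. The image is thus not contained in an affine line, and so $\ell_y\neq\ell_z$.

Let $\Delta_z(w,s)=h(w,s)-h(w,0)$. If $w,w'\in\U_z$ are adjacent at $y$, then
\[
\Delta_z(w,s)-\Delta_z(w',s)\in\ell_z\cap\ell_y=\{0\}.
\]
So $\Delta_z$ does not depend on $w$. Write $\Delta_z(w,s)=\kappa_z(s)e_z$, where $e_z$ spans $\ell_z$, $\kappa_z(0)=0$, and $\kappa_z(1)=1$. The function $\kappa_z$ is continuous and injective, and hence an increasing homeomorphism of $[0,1]$. The vector $h(u)-\sum_z\kappa_z(u(z))e_z$ is the same for adjacent utility functions. Therefore, for some $h_0\in\R^d$,
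\begin{equation}\label{eq:sep}
h(u)=h_0+\sum_{z\in O}\kappa_z(u(z))\,e_z\qquad\text{for all }u\in\U.
\end{equation}

\step4 Let $e=\sum_ze_z$. Then $h(\one_z)=h_0+e_z$ and $h(1-\one_z)=h_0+e-e_z$. By \eqref{eq:poles}, each of the distinct lines $\ell_z$ contains $h_0$ or $h_0+e$. So one of these two vectors is $0$. Passing to the mirror image replaces $h(u)$ by $h(1-u)$ and the constant in \eqref{eq:sep} by $h_0+e$. Since relative utilitarianism is its own mirror image, we may assume $h_0=0$.

By \eqref{eq:ray} and \eqref{eq:sep}, every vector in $\R^d$ is now a non-negative combination of the $e_y$. Applied to $-e$, this gives $\sum_y\beta_ye_y=0$ with all $\beta_y\ge1$. The cone $C_z$ contains $e_y=h(\one_y)$ and $e_y+e_z=h(\one_{\{y,z\}})$ for $y\ne z$. It thus contains
\[
\sum_{y\ne z}\beta_y(e_y+e_z)=\Big(\sum_{y\ne z}\beta_y-\beta_z\Big)e_z .
\]
Whenever the coefficient on the right is positive, $C_z=\R^d$, and \eqref{eq:poles} gives $e\in\ell_z$. The coefficient is positive for all but at most one $z$, so $e=0$. We may therefore take all $\beta_y=1$, which shows that $C_z=\R^d$ for every $z$.

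\step5 The $d+1$ vectors $e_y$ span $\R^d$ and sum to $0$. Identify $\R^d$ with $\R^O$ modulo constants so that $e_y=\one_y$. With $\theta_y=\kappa_y^{-1}$, \eqref{eq:sep} gives $G(v)(y)=\theta_y(N(v)(y))$. By \eqref{eq:local}, $r_z$ is locally constant, and hence constant, on every line in the direction $\one_z$.

For distinct $x,y,z$ and $s,\lambda\in(0,1]$, compare $r_z$ at $v=\one_x+s\one_y$ and at $v'=v+\lambda^{-1}\one_z$. Both vanish at a fourth outcome, so
\[
\theta_y(\lambda s)=\theta_x(\lambda)\,\theta_y(s).
\]
Setting $s=1$ shows that all $\theta_y$ equal one function $\theta$, and then $\theta(s)=s^\gamma$ with $\gamma>0$. Comparing $r_z$ at $-v$ and $-v'$ shows in the same way that $1-\theta(1-s)=s^{\gamma'}$ with $\gamma'>0$. Divide $s^{\gamma'}=1-(1-s)^\gamma$ by $s$ and let $s\to0$. The right side tends to $\gamma$, which forces $\gamma'=1$ and $\gamma=1$. So $h(u)=u$ and $G=N$.
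\end{proof}

\section{Implications of Belief Consistency}

Call an event \textbf{large} if some belief is concentrated on it. A large event can be partitioned into any finite number of large events.

\begin{lemma}\label{lem:affine}
Let $E$ be large, and let $\mathcal D$ be a set of $n$-tuples of beliefs concentrated on $E$ that contains all singular such tuples. For $\sigma\in\mathcal D$, let $T(\sigma)$ be a measure on $E$ of mass at most $1$. Suppose $T(\sigma)(F)$ depends only on $F$ and the vector $\sigma(F)=(\sigma_i(F))_i$. Then
\[
T(\sigma)=\sum_i\alpha_i\sigma_i+\rho\qquad\text{for all }\sigma\in\mathcal D,
\]
where $\alpha\in\R^n_+$ and $\rho$ is a non-negative, non-atomic measure. Both are determined by the values of $T$ on singular tuples.
\end{lemma}

\begin{proof}
Call $F\subset E$ \emph{proper} if $F$ and $E-F$ are large. Singular tuples realize any $n$ probability vectors on a partition of $E$ into large events. So for proper $F$, the equation $f_F(\sigma(F))=T(\sigma)(F)$ defines a bounded function $f_F$ on $[0,1]^n$. If $F,F'$ are disjoint and $F,F',F\cup F'$ are proper, then
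\[
f_{F\cup F'}(p+p')=f_F(p)+f_{F'}(p')\qquad\text{for }p,p',p+p'\in[0,1]^n.
\]
Hence the three functions differ by constants from one bounded additive function. Every proper $F$ belongs to such a triple. So $f_F(p)=\alpha^F\cdot p+f_F(0)$, and $\alpha^F=\alpha^{F'}=\alpha^{F\cup F'}$ for every such triple.

Given any proper $F$ and $F'$, choose one belief concentrated on each, and partition $E$ into $A_1,A_2,A_3$ with probability $\frac13$ under both. Then $\alpha^F=\alpha^{F\cap A_1}=\alpha^{F'\cap A_2}=\alpha^{F'}$. Call the common vector $\alpha$. If $F$ is not proper, then $\sigma(F)$ does not depend on $\sigma$. Thus the signed measure $\rho=T(\sigma)-\sum_i\alpha_i\sigma_i$ does not depend on $\sigma$.

If $E-F$ is large, choosing $\sigma(F)=0$ shows that $\rho(F)\ge0$. Every event in $E$ is a disjoint union of two such events, so $\rho\ge0$. Moreover, $\alpha_i+\rho(F)\geq0$ for proper $F$, and there are proper $F$ with $\rho(F)$ arbitrarily small. So $\alpha_i\ge0$. Uniqueness is clear from the construction. Finally, $\rho\le T(\sigma)$, so $\rho$ is non-atomic whenever $T(\sigma)$ is. We only apply the lemma, and only claim non-atomicity of $\rho$, when $T(\sigma)$ is the restriction of a belief.
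\end{proof}

In the rest of this section, $\Phi$ satisfies all five axioms. By Proposition~\ref{prop:ru}, a profile is tied if and only if $\sum_it_iu_i$ is constant.

\begin{lemma}\label{lem:harmony}
Let $\sigma_1,\dots,\sigma_{n-1}$ be singular and let $\sigma_n$ be any belief. Then $\phi(\mu)=\bar\pi(\mu)$ for
\[
\mu=\sum_{j<n}t_j[\sigma_j,u^b]+t_n[\sigma_n,u^c].
\]
\end{lemma}

\begin{proof}
Such profiles are untied, and by continuity we may assume that all masses are positive. The case $n=1$ is faithfulness. Let $n\ge2$.

\step1 Fix $t$ and an event $F$. Let $\sigma,\sigma'$ be two tuples as in the statement with $\sigma(F)=\sigma'(F)$. We show that society's probability for $F$ is the same for both. Choose a partition $A_1,\dots,A_{n-1}$ of $\Omega$ that divides both $F$ and $\Omega-F$ into equally likely parts under all $2n$ beliefs. Let $S_1,\dots,S_{n-1}$ be a partition with $\sigma_j(S_j)=1$. Lemma~\ref{lem:states} for the cells $S_j\cap F$ and $S_j-F$ shows that replacing $\sigma_j$ by $\sigma_j(\cdot\mid A_j)$ for all $j<n$ does not change society's probability for $F$. Modify $\sigma'$ in the same way. The two modified tuples agree on the cells $A_j\cap F$ and $A_j-F$, which are settled for both. Another application of Lemma~\ref{lem:states} proves the claim.

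Lemma~\ref{lem:affine} now gives
\begin{equation}\label{eq:affine}
\phi(\mu)=\sum_{j\le n}\alpha_j(t)\sigma_j+\rho(t).
\end{equation}
For $n=1$, this holds with $\alpha_1=1$ and $\rho=0$.

\step2 If all $n$ beliefs are singular, Lemma~\ref{lem:outcomes} with $O'=\{a,o\}$ shows that \eqref{eq:affine} is also society's belief for $\sum_{j\le n}t_j[\sigma_j,u^b]$. By uniqueness, permuting $t$ permutes $\alpha(t)$ accordingly.

Let $t'=(t_1,\dots,t_{n-1})$ and choose $\sigma_n=\sum_{j<n}\alpha_j(t')\sigma_j+\rho(t')$, which is the belief of the society formed by the first $n-1$ groups. Faithfulness and belief consistency give $\phi(\mu)=\sigma_n$. This holds for all singular $\sigma_1,\dots,\sigma_{n-1}$, so \eqref{eq:affine} and uniqueness imply
\[
\alpha_j(t)=(1-\alpha_n(t))\,\alpha_j(t')\quad(j<n),\qquad\rho(t)=(1-\alpha_n(t))\,\rho(t').
\]
By induction, $\rho(t)=0$ and so $\sum_j\alpha_j(t)=1$. By symmetry and repeated deletion of groups, $(\alpha_i(t),\alpha_j(t))$ is a non-negative multiple of $\alpha(t_i,t_j)$.

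\step3 Let $g(s)=\alpha_1(s,1)/\alpha_2(s,1)\in[0,\infty]$ for $s>0$. This function is continuous and $g(1)=1$. Suppose $g(s)$ and $g(s')$ are positive and finite. For $t=(ss',s',1)$, Step 2 gives $\alpha_1(t)=g(s)\alpha_2(t)$ and $\alpha_2(t)=g(s')\alpha_3(t)$. So all three coefficients are positive and $g(ss')=g(s)g(s')$. Since $g$ is positive and finite near $1$, it is so everywhere, and $g(s)=s^\gamma$ for some real $\gamma$. Thus $\alpha_j(t)=t_j^\gamma/\sum_lt_l^\gamma$.

For singular $\sigma_1,\sigma_2$, the profiles $[\sigma_1,u^b]+[\sigma_2,u^b]$ and $[\sigma_1,u^b]+[\sigma_2,u^c]$ both yield the belief $\frac12(\sigma_1+\sigma_2)$. By belief consistency, so does their sum $2[\sigma_1,u^b]+[\sigma_2,u^b]+[\sigma_2,u^c]$. Hence $2^\gamma/(2^\gamma+2)=\frac12$, and $\gamma=1$.
\end{proof}

We will split profiles into parts, some of which may be tied. To handle these, call $\mu$ \textbf{averaging} if
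\[
\phi\big(\mu+\epsilon[\bar\pi(\mu),u^b]\big)=\bar\pi(\mu)
\]
for every $\epsilon\ge0$ for which the profile on the left is untied. This excludes at most one $\epsilon$.

\begin{lemma}\label{lem:closure}
(i) An untied profile $\mu$ is averaging if and only if $\phi(\mu)=\bar\pi(\mu)$. (ii) Limits of averaging profiles are averaging. (iii) Positive linear combinations of averaging profiles with the same mean are averaging.
\end{lemma}

\begin{proof}
Part (i) follows from faithfulness and belief consistency, and (ii) from continuity. For (iii), positive multiples are immediate. Let $\mu,\nu$ be averaging with mean $\pi$, and let $\mu+\nu+\epsilon[\pi,u^b]$ be untied. If $\epsilon>0$, write $\epsilon=\epsilon_1+\epsilon_2$ with $\epsilon_1,\epsilon_2>0$ such that $\mu+\epsilon_1[\pi,u^b]$ and $\nu+\epsilon_2[\pi,u^b]$ are untied, and apply belief consistency. The case $\epsilon=0$ follows by continuity.
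\end{proof}

\begin{lemma}\label{lem:extend}
Let $\mathcal T\subset\U$ and assign some $u^*\in\U$ to each $u\in\mathcal T$. Suppose that for every singular tuple $\sigma_1,\dots,\sigma_k$, the following profiles are averaging:
\begin{enumerate}
\item[(A)] every profile $t[\pi,u]+\sum_js_j[\sigma_j,u^*]$ with $u\in\mathcal T$ and $\pi$ a convex combination of the $\sigma_j$;
\item[(B)] every profile whose groups all have preferences of the form $(\sigma_j,u^*)$ with $u\in\mathcal T$.
\end{enumerate}
Then every profile with utility functions in $\mathcal T$ is averaging.
\end{lemma}

\begin{proof}
Let $\mu=\sum_{i=1}^nt_i[\pi_i,u_i]$ with $u_i\in\mathcal T$ and $\sum_it_i=1$. We can perturb the masses and approximate the densities $d\pi_i/d\bar\pi(\mu)$ by their conditional expectations on finite partitions. By Lemma~\ref{lem:closure}(ii), we may thus assume that $\mu$ is untied and
\[
\pi_i=\sum_{j=1}^kp_{ij}\sigma_j,\qquad \bar p_j:=\sum_it_ip_{ij}>0,
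\]
where $E_1,\dots,E_k$ partition $\Omega$ and $\sigma_j$ is a belief concentrated on $E_j$. Let $q_j=\phi(\mu)(E_j)$.

\step1 We show that $q=\bar p$ if all $q_j$ are positive.

Keep the masses, utility functions, and $p_{ij}$ fixed, and let each $\sigma_j$ vary over the beliefs concentrated on $E_j$. For $F\subset E_j$, apply Lemma~\ref{lem:states} to the partition obtained by splitting $E_j$ along $F$. It shows that $\phi(\mu)(F)$ depends only on $F$ and $\sigma_j(F)$. In particular, $q$ does not change. By Lemma~\ref{lem:affine}, the restriction of $\phi(\mu)$ to $E_j$ is $\alpha_j\sigma_j+\rho_j$ for fixed $\alpha_j$ and $\rho_j$. Whenever $\rho_j\neq0$, choose $\sigma_j$ proportional to $\rho_j$. We may therefore assume that $\phi(\mu)=\sum_jq_j\sigma_j$.

Each profile $\nu_i=\sum_jq_j[\sigma_j,u_i^*]$ is untied and yields the belief $\phi(\mu)$ by (B). For all large $K$, the partial sums $\mu+K(\nu_1+\dots+\nu_l)$ are untied. By belief consistency,
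\[
\hat\mu=\mu+K(\nu_1+\dots+\nu_n)
\]
has $\phi(\hat\mu)=\sum_jq_j\sigma_j$. Its mean is $\sum_j\hat q_j\sigma_j$, where $\hat q=(\bar p+Knq)/(1+Kn)$ tends to $q$ as $K\to\infty$.

Fix $L$ with $Lq_j>1$ for all $j$. For large $K$, the numbers $s_{ij}=L\hat q_j-t_ip_{ij}$ lie in $(0,Kq_j)$, and
\[
\hat\mu=\sum_i\Big(t_i[\pi_i,u_i]+\sum_js_{ij}[\sigma_j,u_i^*]\Big)+\sum_{i,j}(Kq_j-s_{ij})[\sigma_j,u_i^*].
\]
Each of the $n$ profiles in parentheses has the same mean as $\hat\mu$, and hence so does the last sum. These profiles are averaging by (A) and (B), respectively. Lemma~\ref{lem:closure} gives $\phi(\hat\mu)=\bar\pi(\hat\mu)$. So $q=\hat q$, which means $q=\bar p$.

\step2 We remove the positivity assumption. For $\lambda\in[0,1]$, replace each $\pi_i$ by $(1-\lambda)\bar\pi(\mu)+\lambda\pi_i$. This leaves the profile untied and $\bar p$ unchanged, and the resulting vector $q(\lambda)$ is continuous in $\lambda$. By Step 1, the closed set $\{\lambda:q(\lambda)=\bar p\}$ equals the open set $\{\lambda:q_j(\lambda)>0\text{ for all }j\}$. It contains $0$ by faithfulness and Lemma~\ref{lem:closure}. So it contains $1$, and $q=\bar p$.

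\step3 If $F\subset E_j$ and $0<\sigma_j(F)<1$, then $\mu$ also has the assumed form for the partition that splits $E_j$ along $F$. Step 2 gives $\phi(\mu)(F)=\bar\pi(\mu)(F)$. Every other event in $E_j$ is a disjoint union or a proper difference of two such events. Hence $\phi(\mu)=\bar\pi(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi$ satisfy the axioms. By Proposition~\ref{prop:ru}, it suffices to show that all profiles are averaging. Write $u\approx u'$ if all profiles with utility functions in $\{u,u'\}$ are averaging. We apply Lemma~\ref{lem:extend} three times.

\step1 Let $\mathcal T=\{u^c\}$ and $(u^c)^*=u^b$. Conditions (A) and (B) hold by Lemma~\ref{lem:harmony}, so $u^c\approx u^c$. By Lemma~\ref{lem:outcomes}, society's belief does not change when a utility function shared by all groups is replaced by an adjacent one. Hence $u\approx u$ for all $u\in\U$.

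\step2 Let $\mathcal T=\{u,u'\}$ with $u,u'$ adjacent at $z$, and let $*$ be the identity. Condition (A) holds by Step 1. By Lemma~\ref{lem:outcomes} with $O'=O-z$, a profile $\sum_js_j[\sigma_j,u_j]$ with singular $\sigma_j$ and $u_j\in\mathcal T$ yields the same belief as $\sum_js_j[\sigma_j,u]$. So it is averaging by Step 1. Every profile in (B) is a convex combination of such profiles with the same masses $s_j$, as one sees by drawing $u_j$ independently for each $j$ according to the shares of $u$ and $u'$ among the agents with belief $\sigma_j$. Thus (B) holds by Lemma~\ref{lem:closure}(iii), and $u\approx u'$.

\step3 Let $\mathcal T=\{u:u\approx u_0\}$ for some $u_0\in\U$, and let $u^*=u_0$ for all $u\in\mathcal T$. Conditions (A) and (B) hold, so all profiles with utility functions in $\mathcal T$ are averaging. Since $u_0$ is arbitrary, $\approx$ is transitive. Step 2 then gives $\mathcal T=\U$, and all profiles are averaging.

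\medskip
Conversely, BARU clearly satisfies faithfulness, continuity, cancellation, and belief consistency. For independence of redundant acts, we recall the argument of \citet{Bra21}. If $\A(\E',O')$ is co-redundant for two profiles, then $O'$ contains a best and a worst outcome of every group in both. If the groups' preferences agree on this set, uniqueness of representations gives $\pi_i=\pi_i'$ on $\E'$ and $u_i=u_i'$ on $O'$. The averages then agree on $\E'$ and $O'$ as well.
\end{proof}

\section{Identical Beliefs}

We omit the fixed belief from the notation. If it is non-atomic on $\E'$, then $\A(\E',O')$ is co-redundant if and only if each vector $(u_i(x))_i$ is a convex combination of the vectors $(u_i(y))_i$ with $y\in O'$.

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Power rules are neutral, faithful, and continuous, and they satisfy cancellation. Let $S=\sum_it_iu_i^\gamma$. If $\A(\E',O')$ is co-redundant, concavity of $s\mapsto s^\gamma$ implies that $S$ attains its minimum on $O'$. Since $\psi_\gamma(\mu)$ is a positive multiple of $(S-\min S)^{1/\gamma}$, society's preferences over this set depend only on the utilities on $O'$. So power rules and their mirror images satisfy the axioms.

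Conversely, let $\psi$ be neutral and satisfy the axioms. The proof of Proposition~\ref{prop:additive} applies with a single belief and gives $V$, $h$, and $G$.

\step1 Permutations of $O$ preserve ties. So they act linearly on $V$ and commute with $h$ and $G$. By \eqref{eq:ray}, the subspace fixed by the transposition of $x$ and $y$ is $\{v:G(v)(x)=G(v)(y)\}$. Its complement is disconnected, so it is a hyperplane. Hence there is a linear functional $D_{xy}$ that has the sign of $G(v)(x)-G(v)(y)$ at every $v$.

Let $e_x=h(\one_x)$ and scale $D_{xy}$ so that $D_{xy}(e_x)=1$. The transposition fixes $e_x+e_y$ and each $e_z$ with $z\ne x,y$. Therefore
\[
D_{xy}\Big(\sum_zv(z)e_z\Big)=v(x)-v(y)\qquad\text{for all }v\in\R^O.
\]
Since $\dim V=|O|-1$, the map $v\mapsto\sum_zv(z)e_z$ identifies $\R^O$ modulo constants with $V$.

\step2 Fix $z$. For $w\in\U_z$ and a lottery $p$ on $O-z$, let $w^p\in\U$ be the extension of $w$ with $w^p(z)=p\cdot w$. Independence of redundant acts implies that for all lotteries $p,p'$,
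\begin{equation}\label{eq:lottery}
\textstyle\sum_it_i[w_i^p]\text{ and }\sum_it_i[w_i^{p'}]\text{ yield the same preferences over lotteries on }O-z.
\end{equation}
Let $x,y\neq z$ be distinct. By \eqref{eq:lottery}, the sums $\sum_it_iD_{xy}h(w_i^p)$ and $\sum_it_iD_{xy}h(w_i^{p'})$ always have the same sign. Considering two terms that cancel shows that $D_{xy}h(w^p)$ and $D_{xy}h(w^{p'})$ differ by a positive factor that does not depend on $w$. If $p-p'$ is not a multiple of $\one_x-\one_y$, some $w$ has $w^p=w^{p'}$ and $w(x)\neq w(y)$, so the factor is $1$. Otherwise, the same follows by passing through a lottery with a different probability for a third outcome in $O-z$.

Thus $D_{xy}h$ is the same for utility functions adjacent at any $z\neq x,y$. Define $\kappa(s)=D_{xy}h(\one_{x'}+s\one_x)$ for distinct $x,y,x'$. By neutrality, $\kappa$ does not depend on these outcomes, and $\kappa(0)=0$ and $\kappa(1)=1$. Given $u\in\U$, a worst outcome $y$, and $x\neq y$, lower $u$ to $0$ everywhere except at $x$ and at one best outcome. This shows that $D_{xy}h(u)=\kappa(u(x))$. Hence $h(u)=\kappa\circ u$. Since $h$ is continuous and injective, $\kappa$ is an increasing homeomorphism of $[0,1]$, and $G(v)=\theta\circ N(v)$ with $\theta=\kappa^{-1}$.

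\step3 Fix $z$ and let $C_p\subset V$ be the convex cone generated by $\{h(w^p):w\in\U_z\}$. Dropping the coordinate $z$ maps $C_p$ onto $\R^{O-z}$ modulo constants. Passing to the mirror image replaces $\kappa(s)$ by $1-\kappa(1-s)$ and $C_p$ by $-C_p$. Let $x,y,x'\in O-z$ be distinct.

Suppose first that the projection is injective on $C_p$ for every $p$. Its inverse is then additive and positively homogeneous, and thus linear. So for each $p$, there is $q\in\R^{O-z}$ with $\kappa(p\cdot w)=q\cdot(\kappa\circ w)$ for all $w\in\U_z$. Taking $p=\lambda\one_x+(1-\lambda)\one_y$ and $w=\one_{x'}+s\one_x$ gives $\kappa(\lambda s)=q(x)\kappa(s)+q(x')$. The cases $s=0$ and $s=1$ show that $\kappa(\lambda s)=\kappa(\lambda)\kappa(s)$. The same holds for the mirror image. As at the end of the proof of Proposition~\ref{prop:ru}, $\kappa$ is the identity, and $\psi=\psi_1$.

Otherwise, two points of some $C_p$ have the same projection. Adding a point of $C_p$ with the opposite projection shows that $C_p$ contains a non-zero multiple of $\one_z$. After passing to the mirror image if necessary, we have $\sum_it_ih(w_i^p)=\one_z$ for some $t_i>0$ and $w_i\in\U_z$. If $p'$ is a degenerate lottery, then $\sum_it_ih(w_i^{p'})=0$ in $V$. Applying \eqref{eq:lottery} to $[w^p]+K\sum_it_i[w_i^p]$ therefore gives
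\[
N\big(G(\kappa\circ w^p+K\one_z)|_{O-z}\big)=w\qquad\text{for all }w\in\U_z\text{ and }K\ge0.
\]
For $s,\lambda\in(0,1]$, choose $w$ with $\kappa\circ w=\one_{x'}+s\one_x$ and $K$ with $\kappa(p\cdot w)+K=1/\lambda$. This yields $\theta(\lambda s)=\theta(\lambda)\theta(s)$. So $\kappa(s)=s^\gamma$ for some $\gamma>0$. If $\gamma>1$, Jensen's inequality gives $v(z)\le p\cdot v|_{O-z}$ for all $v\in C_p$, which contradicts $\one_z\in C_p$. Hence $\gamma\le1$ and $\psi=\psi_\gamma$.
\end{proof}

\end{document}
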